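\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\cv}[1]{\|#1\|_{\mathrm{cv}}}

\begin{document}
\title{\bf A Short Proof of Consistency for\\ Nonlinear Permuted Granger Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
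\maketitle

\begin{abstract}
Permutation tests of Granger causality compare how well a response is predicted before and after the time order of a covariate is scrambled. Gade and Rodu make this comparison with cross-validated least squares on random neural network features, and their main theorem states that the resulting estimate of prediction variance is consistent. The original proof is a long calculation with moments of matrix normal quadratic forms. A short proof is given here. One deterministic inequality shows that the held-out residuals match the model errors, up to sign, in the norm that defines the estimate, and Chebyshev's inequality completes the argument. Neither the distribution of the residuals nor their dependence across folds is needed. The original proof holds the features fixed; this is relaxed to an orthogonality property that permits lagged responses and, for identically distributed fits with equal folds, is necessary for the conclusion.
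\end{abstract}

\section{Introduction}
A time series $\mathbf{x}_t\in\mathbb{R}^p$ is Granger causal for a response $\mathbf{y}_t\in\mathbb{R}^d$ when knowledge of its past improves forecasts of the response \citep{granger69}. The usual benchmark is a forecast that omits $\mathbf{x}_t$. In nonlinear permuted Granger causality (NPGC), \citet{gade23} keep the covariate in the benchmark and destroy its time order, as in Definition \ref{def:npgc}. Here $\mathcal{P}$ is the best predictor, $\mathbf{z}_t$ collects further explanatory variables, and the subscript $<t$ marks a history.
\begin{definition}[\citealp{gade23}]\label{def:npgc}
Let $\tilde{\mathbf{X}}$ be obtained by randomly reordering the rows of $\mathbf{X}$. Conditional Granger causality from $\mathbf{x}_t$ to $\mathbf{y}_t$ is the inequality
\begin{align}
\Var\left[\mathbf{y}_t-\mathcal{P}(\mathbf{y}_t\mid\bY_{<t},\mathbf{Z}_{<t},\mathbf{X}_{<t})\right]<\Var\big[\mathbf{y}_t-\mathcal{P}(\mathbf{y}_t\mid\bY_{<t},\mathbf{Z}_{<t},\tilde{\mathbf{X}}_{<t})\big].
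\end{align}
\end{definition}
Both sides are estimated by cross-validation, and the main theorem of \citet{gade23}, their Theorem 1, asserts that the estimates are consistent. Moments of a cross-validated error are awkward to compute because the training sets overlap. This work proves the theorem without computing any moment of the estimate: the residuals are compared directly with the model errors, whose mean square obeys a law of large numbers.

\subsection{Permuted Granger Causality}
Out-of-sample tests of Granger causality are developed by \citet{chao01}, and \citet{nauta19} use permutations to validate causes selected by a neural network. Recent approaches to nonlinear dependence, such as \citet{shi26} and \citet{tian26}, study other statistics. The only proof of the NPGC consistency theorem known to the present author is the original one.

That proof finds the limiting mean and variance of the estimate in two lemmas. It derives a matrix normal law for the residuals of each fold, bounds traces from both sides with Von Neumann's inequality, and evaluates a fourth-order matrix normal moment. It then passes to the limit in a three-level variance decomposition. Along the way, the features are held fixed when the law of the errors is applied, a condition number bound stated for the full feature matrix is used for every training submatrix, and the folds are treated as uncorrelated. The proof below uses none of these steps.

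\subsection{Cross-Validation in Least Squares}
The classical analysis of cross-validated least squares converts held-out residuals to in-sample residuals with a deletion formula \citep{allen74}; see \citet[Section 2]{baade18} for the grouped form. \citet{shao93} and \citet{zhang93} use such formulas to expand the criterion in fixed design linear models, and these expansions are the closest classical relatives of the result. \citet{bergmeir18} justify cross-validation for autoregressions with martingale difference errors.

The present argument bypasses the deletion formula and the in-sample fit by combining two familiar ideas. The first is that least squares is consistent when the smallest eigenvalue of the Gram matrix outgrows the cross product of regressors and errors \citep{white84}. The second is that a residual variance estimate can be compared with the mean square of the noise itself, as in \citet[proof of Theorem 3.1]{chatterjee15}. No novelty is claimed for either. The contribution is to apply them to all folds at once, in a single inequality that replaces both of the original lemmas.

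\section{Methodology}\label{se:methods}
The model and estimate are those of \citet{gade23}. One permutation $m$ is fixed throughout, and its index is dropped from all matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Structure}
There are $\varphi$ realizations of the data, each of length $T$, and $\sR$ random weight matrices $\mathbf{W}_r$. A realization $\omega$ and a featurization $r$ together determine a \emph{fit}, with features and linear model
\begin{align}
\bH_{\omega,r}=g\big([\mathbf{1}\;\bY_{\mathrm{lag},\omega}\;\mathbf{Z}_\omega\;\tilde{\mathbf{X}}_\omega]\mathbf{W}_r\big)\in\mathbb{R}^{T\times N},\qquad
\bY_\omega=\bH_{\omega,r}\bB_{\omega,r}+\bU_{\omega,r}\in\mathbb{R}^{T\times d}.
\end{align}
The activation $g$ acts on each entry. Rows of $\bU_{\omega,r}$ have covariance $\bS_{\omega,r}$, a random matrix whose trace is centered at that of a realization-level covariance $\bm{\Sigma}_\omega$. The target is the variation parameter $\vartheta_m=\E\tr\bm{\Sigma}_\omega$. When only one fit is under discussion, $\omega$ and $r$ are also dropped, and the rows of $\bH$ and $\bU$ are written $\bh_t'$ and $\bu_t'$.

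\subsection{Estimating the Variation Parameter}
The time points are partitioned into $K$ folds of sizes $T_1,\ldots,T_K$, either deterministically or independently of all other variables. A subscript $k$ selects the rows in fold $k$, and $-k$ selects the rest. The held-out residuals
\begin{align}
\bR_k=\bH_k\left(\bH_{-k}'\bH_{-k}\right)^{-1}\bH_{-k}'\bY_{-k}-\bY_k\label{eq:resid}
\end{align}
form the blocks of a matrix $\bR\in\mathbb{R}^{T\times d}$. Any convention may be used when an inverse fails to exist, since the proof shows that this event has vanishing probability. The NPGC estimate is
\begin{align}
\hat{\vartheta}_m=\frac{1}{\varphi\sR}\sum_{\omega=1}^{\varphi}\sum_{r=1}^{\sR}\cv{\bR_{\omega,r}}^2,\qquad\text{where}\quad
\cv{\mathbf{A}}^2=\frac1K\sum_{k=1}^K\frac{\|\mathbf{A}_k\|^2}{T_k}.\label{eq:estimate}
\end{align}
The function $\cv{\cdot}$ is a weighted Euclidean norm, so it satisfies the triangle inequality.

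\section{Theory}\label{se:theory}
The original asymptotic regime fixes the fold size as $T\to\infty$. It is enough here that all $T_k\le b$ for a constant $b$, so that $K\ge T/b\to\infty$. As in the original, the dimensions $N$ and $d$, the matrices $\bm{\Sigma}_\omega$ and $\bS_{\omega,r}$, and the constants below do not change with $T$.

\begin{condition}\label{co:hierarchy}
The $\bm{\Sigma}_\omega$ are independent, and their traces have mean $\vartheta_m$ and common variance $\tau_\omega^2<\infty$. Given these matrices, the variables $\tr\bS_{\omega,r}$ are independent and continuously distributed, with means $\tr\bm{\Sigma}_\omega$ and common variance $\tau_r^2<\infty$.
\end{condition}
\begin{condition}\label{co:errors}
In each fit, given $\bS$, the errors $\bu_1,\ldots,\bu_T$ are independent $\mathcal{N}_d(\mathbf{0},\bS)$ vectors.
\end{condition}
\begin{condition}\label{co:features}
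There are finite constants $G$, $\kappa_{\max}$, and $\xi$ such that $|g|\le G$ and, in each fit, $\bH$ has rank $N$, its singular values satisfy $\sigma_1(\bH)/\sigma_N(\bH)\le\kappa_{\max}$, and its mean squared entry $\bar{h}^2=\|\bH\|^2/(TN)$ satisfies $\E[G^2/\bar{h}^2]\le\xi^2$.
\end{condition}
Conditions \ref{co:hierarchy} and \ref{co:errors} restate Conditions 2 and 3 of \citet{gade23}, and Condition \ref{co:features} is contained in their Conditions 4 through 6. Their sampling and approximation conditions are not needed.

It remains to say in what sense $\bU$ is a regression error for $\bH$. The original list of conditions leaves this implicit. The original proof settles it by applying the law in Condition \ref{co:errors} conditionally on $\bH$, which is how the matrix normal law of $\bR_k$ is obtained in their Lemma 1. Only the following consequence of that reading is used here.
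\begin{condition}\label{co:orth}
In each fit, $\|\bH'\bU\|/T\xrightarrow{P}0$.
\end{condition}
\begin{remark}\label{re:orth}
Under Conditions \ref{co:hierarchy} through \ref{co:features}, Condition \ref{co:orth} holds if the law in Condition \ref{co:errors} applies given $(\bS,\bH)$. More generally, it holds if
\begin{align}
\E\left[\bu_t\mid\bh_1,\ldots,\bh_t,\bu_1,\ldots,\bu_{t-1}\right]=\mathbf{0}\quad\text{for all }t.\label{eq:mds}
\end{align}
\end{remark}
Equation \ref{eq:mds} lets later features depend on earlier errors. This matters for NPGC, where $\bh_{t+1}$ is computed from $\mathbf{y}_t$.

\subsection{Asymptotic Properties}
Let $\bar{\vartheta}_m=(\varphi\sR)^{-1}\sum_{\omega,r}\tr\bS_{\omega,r}$ be the average that would be reported if the error covariances were known.
\begin{theorem}\label{th:main}
Assume Conditions \ref{co:hierarchy} through \ref{co:orth}. For fixed $\varphi$ and $\sR$, $\hat{\vartheta}_m\xrightarrow{P}\bar{\vartheta}_m$ as $T\to\infty$. For each $\varepsilon>0$, the following limit exists and satisfies
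\begin{align}
\lim_{T\to\infty}\Prob\big(|\hat{\vartheta}_m-\vartheta_m|\le\varepsilon\big)\ge1-\frac{1}{\varepsilon^2}\left(\frac{\tau_\omega^2}{\varphi}+\frac{\tau_r^2}{\varphi\sR}\right).\label{eq:bound}
\end{align}
In particular,
\begin{align}
\lim_{\sR\to\infty}\lim_{T\to\infty}\Prob\big(|\hat{\vartheta}_m-\vartheta_m|\le\varepsilon\big)&=1\quad\text{for every $\varphi$, when $\tau_\omega^2=0$,}\label{eq:limR}\\
\lim_{\varphi\to\infty}\lim_{T\to\infty}\Prob\big(|\hat{\vartheta}_m-\vartheta_m|\le\varepsilon\big)&=1\quad\text{for every $\sR$.}\label{eq:limphi}
\end{align}
\end{theorem}
Equations \ref{eq:limR} and \ref{eq:limphi} are the two assertions of Theorem 1 in \citet{gade23}. The next result plays no part in their proof. It shows that, for identically distributed fits with equal folds, no reading of the error model weaker than Condition \ref{co:orth} can support them.
\begin{theorem}\label{th:converse}
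Assume Conditions \ref{co:hierarchy} through \ref{co:features}. Let $T=Kb$ with all folds of size $b$, and suppose that at each $T$ the law of $\|\bH'\bU\|$ is the same for all fits. If Equation \ref{eq:limphi} holds for all $\varepsilon>0$, or if $\tau_\omega^2=0$ and Equation \ref{eq:limR} holds for all $\varepsilon>0$, then Condition \ref{co:orth} holds.
\end{theorem}
Complete proofs are given in the supplement.

\section{Discussion}
The simplification comes from taking $T\to\infty$ before any variance of the estimate is computed. Convergence in probability passes through a finite average regardless of dependence, so it is harmless that different featurizations share a response. The comparison of residuals with errors is deterministic, so dependence between folds is harmless as well. Such dependence is present even in the simplest case: with a constant feature, standard normal scalar errors, and folds of size one, two distinct squared residuals have covariance $2T^2/(T-1)^4$.

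Normality is used only to bound the variance of $\cv{\bU}^2$, and the argument applies to any errors satisfying Condition \ref{co:orth} for which $\cv{\bU}^2\xrightarrow{P}\tr\bS$. As in the original work, Condition \ref{co:hierarchy} is a modeling assumption and is not derived from the random network. The null distribution of the permutation test is a separate question that is not addressed here.

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\section*{Theory Supplement}
\subsection*{Proofs}

\begin{lemma}\label{le:compare}
Let $\bY=\bH\bB+\bU$, where each row of $\bH$ has norm at most $c$, and let every fold have size at most $b$. If the smallest eigenvalue $\lambda$ of $\bH'\bH$ exceeds $bc^2$, then all inverses in Equation \ref{eq:resid} exist and
\begin{align}
\cv{\bR+\bU}\le\frac{c\,\|\bH'\bU\|+bc^2\,\cv{\bU}}{\lambda-bc^2}.\label{eq:compare}
\end{align}
\end{lemma}
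Lemma \ref{le:compare} involves no probability. It rests on the fact that removing one fold changes the Gram matrix by a bounded amount.
\begin{proof}[Proof of Lemma \ref{le:compare}]
Since $\|\bH_k\|^2\le T_kc^2\le bc^2$, every eigenvalue of $\bH_{-k}'\bH_{-k}=\bH'\bH-\bH_k'\bH_k$ is at least $\lambda-bc^2>0$. When we substitute $\bY=\bH\bB+\bU$ in Equation \ref{eq:resid}, the terms in $\bB$ cancel and leave
\begin{align}
\bR_k+\bU_k=\bH_k\left(\bH_{-k}'\bH_{-k}\right)^{-1}\left(\bH'\bU-\bH_k'\bU_k\right).
\end{align}
Taking norms gives
\begin{align}
\frac{\|\bR_k+\bU_k\|}{\sqrt{T_k}}\le\frac{1}{\lambda-bc^2}\left(c\,\|\bH'\bU\|+bc^2\,\frac{\|\bU_k\|}{\sqrt{T_k}}\right).
\end{align}
We take the root mean square over $k$ and apply the triangle inequality to obtain Equation \ref{eq:compare}.
\end{proof}

For Theorem \ref{th:main}, we find the limit of $\cv{\bU}^2$ in a single fit, transfer it to $\cv{\bR}^2$ with Lemma \ref{le:compare}, and average over the fits.
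\begin{proof}[Proof of Theorem \ref{th:main}]
Fix one fit. Given $\bS$, Condition \ref{co:errors} makes $\cv{\bU}^2$ the average of $K$ independent variables $\|\bU_k\|^2/T_k$, each with mean $\tr\bS$ and variance $2\tr(\bS^2)/T_k\le2(\tr\bS)^2$. Condition \ref{co:hierarchy} gives $\E[(\tr\bS)^2]<\infty$, so
\begin{align}
\E\big[(\cv{\bU}^2-\tr\bS)^2\big]\le\frac{2}{K}\,\E\big[(\tr\bS)^2\big]\to0,\qquad\text{and hence}\quad\cv{\bU}^2\xrightarrow{P}\tr\bS.\label{eq:lln}
\end{align}

By Condition \ref{co:features}, the rows of $\bH$ have norm at most $c=G\sqrt{N}$. Since $\sigma_1(\bH)^2\ge\|\bH\|^2/N=T\bar{h}^2$, the same condition and Markov's inequality show that $\lambda=\sigma_N(\bH)^2$ satisfies
\begin{align}
T/\lambda\le\kappa_{\max}^2/\bar{h}^2=O_P(1).\label{eq:eigen}
\end{align}
Thus $\lambda\ge2bc^2$ with probability tending to one. On this event, Lemma \ref{le:compare} gives
\begin{align}
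\big|\cv{\bR}-\cv{\bU}\big|\le\cv{\bR+\bU}\le\frac{2T}{\lambda}\left(c\,\frac{\|\bH'\bU\|}{T}+bc^2\,\frac{\cv{\bU}}{T}\right).
\end{align}
The factor in parentheses tends to zero in probability by Condition \ref{co:orth} and Equation \ref{eq:lln}. Therefore $\cv{\bR}^2\xrightarrow{P}\tr\bS$, and averaging over the $\varphi\sR$ fits yields $\hat{\vartheta}_m\xrightarrow{P}\bar{\vartheta}_m$.

Given the matrices $\bm{\Sigma}_\omega$, Condition \ref{co:hierarchy} makes $\bar{\vartheta}_m$ an average of independent continuous variables, with conditional mean $\varphi^{-1}\sum_\omega\tr\bm{\Sigma}_\omega$ and conditional variance $\tau_r^2/(\varphi\sR)$. It follows that $\bar{\vartheta}_m$ has no atoms and that
\begin{align}
\E\big[(\bar{\vartheta}_m-\vartheta_m)^2\big]=\frac{\tau_\omega^2}{\varphi}+\frac{\tau_r^2}{\varphi\sR}.\label{eq:variance}
\end{align}
As there is no atom at $\vartheta_m\pm\varepsilon$, we have $\Prob(|\hat{\vartheta}_m-\vartheta_m|\le\varepsilon)\to\Prob(|\bar{\vartheta}_m-\vartheta_m|\le\varepsilon)$. Chebyshev's inequality gives Equation \ref{eq:bound}, and Equations \ref{eq:limR} and \ref{eq:limphi} follow.
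\end{proof}

Remark \ref{re:orth}, which places the original setting within Condition \ref{co:orth}, follows by expanding a square.
\begin{proof}[Proof of Remark \ref{re:orth}]
If the errors are independent and centered given $(\bS,\bH)$, the tower property gives Equation \ref{eq:mds}. Under Equation \ref{eq:mds}, the terms with $s\ne t$ in $\|\bH'\bU\|^2=\sum_{s,t}(\bh_s'\bh_t)(\bu_s'\bu_t)$ have mean zero. Since $\E\|\bu_t\|^2=\E\tr\bS=\vartheta_m$, we obtain $\E\|\bH'\bU\|^2\le TNG^2\vartheta_m=o(T^2)$, which implies Condition \ref{co:orth}.
\end{proof}

The consistency theorem is now fully proved. For the converse, we apply Lemma \ref{le:compare} to a different decomposition of $\bY$.
\begin{proof}[Proof of Theorem \ref{th:converse}]
Equations \ref{eq:lln}, \ref{eq:eigen}, and \ref{eq:variance} were derived without Condition \ref{co:orth}, and equal folds give $\cv{\mathbf{A}}^2=\|\mathbf{A}\|^2/T$. In one fit, let $\bP$ be the orthogonal projection onto the column space of $\bH$, and put $\bE=\bU-\bP\bU$. Then $\bY=\bH\hat{\bB}+\bE$ for some $\hat{\bB}$, with $\bH'\bE=\mathbf{0}$ and $\cv{\bE}\le\cv{\bU}=O_P(1)$. Lemma \ref{le:compare} and Equation \ref{eq:eigen} give $\cv{\bR+\bE}\xrightarrow{P}0$. By the Pythagorean theorem and Equation \ref{eq:lln},
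\begin{align}
\cv{\bR}^2=\tr\bS-D+o_P(1),\qquad\text{where}\quad D=\frac{\|\bP\bU\|^2}{T}\ge\frac{\|\bH'\bU\|^2}{c^2T^2}.
\end{align}
The inequality uses $\bH'\bU=\bH'\bP\bU$ and $\|\bH\|^2\le Tc^2$. The average of $D$ over the fits is therefore $\bar{D}=\bar{\vartheta}_m-\hat{\vartheta}_m+o_P(1)$.

Set $a_T=\E\min\{1,\|\bH'\bU\|^2/(cT)^2\}$, which is the same for every fit and does not depend on $\varphi$ or $\sR$. The average of $\min\{1,D\}$ over the fits is at most $\min\{1,\bar{D}\}$, so $a_T\le\E\min\{1,\bar{D}\}$. For any $\varepsilon>0$, we conclude that
\begin{align}
\limsup_{T\to\infty}a_T\le\E|\bar{\vartheta}_m-\vartheta_m|+\varepsilon+\limsup_{T\to\infty}\Prob\big(|\hat{\vartheta}_m-\vartheta_m|>\varepsilon\big).
\end{align}
Let $\varphi\to\infty$, or let $\sR\to\infty$ in the second case of the theorem. The first term on the right vanishes by Equation \ref{eq:variance}, and the last vanishes by hypothesis. Since $\varepsilon$ is arbitrary, $a_T\to0$, which is Condition \ref{co:orth}.
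\end{proof}

\end{document}
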